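# BALANCED IMPORTANCE SAMPLING FOR OPTIMISING CONDITIONAL VALUE AT RISK BEYOND THE MONTE CARLO RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deo, Murthy and Sarker (2022) showed that one importance sampler, used for all decisions, multiplies the variance of the estimated optimal CVaR by a factor $o(\beta^{1-\eta})$, where $\beta$ is the tail level and $\eta>0$ is arbitrary. Their variance still decays like $1/n$ in the number of scenarios. For losses that are convex in a $d$-dimensional uncertain vector, we improve the factor to $o(\beta^{1-\eta})\,n^{-3/d}$. Our scenarios have positive weights and are generated without looking at the loss, and the error bound holds at finite sample sizes. For every log-concave distribution we also determine the best worst-case factor such a scheme can achieve, up to constants and jointly in $n$ and $\beta$. It is given by a formula in the half-space depth of the distribution, and our scheme attains it.

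## 1 INTRODUCTION

Conditional value at risk (CVaR) is the standard convex criterion for guarding a decision against rare, large losses. Let $X$ be a random vector in $\mathbb R^d$ with law $P$ and density $f$, and let $\ell(X,\theta)$ be the loss under a decision $\theta\in\Theta\subset\mathbb R^p$. The smallest attainable CVaR at tail level $\beta$ is (Rockafellar and Uryasev 2000)

$$c_\beta=\inf_{u\in\mathbb R,\ \theta\in\Theta}F(u,\theta),\qquad F(u,\theta)=u+\beta^{-1}E(\ell(X,\theta)-u)^+ .\tag{1}$$

For fixed $\theta$, the infimum over $u$ is attained at $v_\beta(\theta)=\inf\{u:P(\ell(X,\theta)>u)\le\beta\}$.

In computation, $P$ is replaced by finitely many scenarios $Z_i$ with weights $w_i>0$. We call the random measure $\mu=\sum_iw_i\delta_{Z_i}$ a *design* if its law does not depend on the loss. It gives the estimate

$$\hat c=\inf_{u,\theta}\hat F(u,\theta),\qquad \hat F(u,\theta)=u+\beta^{-1}\sum_iw_i(\ell(Z_i,\theta)-u)^+ .\tag{2}$$

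Its cost $n$ is the expected number of scenarios, which is the number of loss evaluations needed to compute $\hat F$ once. Call problem (1) *regular* if $\Theta$ is compact, $\theta\mapsto\ell(X,\theta)$ is continuous in $L^2$, and the minimiser $(u^*,\theta^*)$ is unique. The benchmark is the limiting variance of plain sample average approximation (SAA), namely $\sigma_c^2(\beta)=\beta^{-2}\operatorname{var}[(\ell(X,\theta^*)-u^*)^+]$ (Shapiro 1991).

Theorem 1 of Deo, Murthy and Sarker (2022), henceforth DMS, uses the importance sampling (IS) transformation of Deo and Murthy (2021). For Weibull-type tails and asymptotically homogeneous losses, it gives $\sqrt n(\hat c-c_\beta)\Rightarrow N(0,\sigma_{is}^2(\beta))$ with

$$\sigma_{is}^2(\beta)/\sigma_c^2(\beta)=o(\beta^{1-\eta})\quad\text{for every }\eta>0.\tag{3}$$

Related work studies how to adapt the sampler or configure the optimiser (He et al. 2021; Deo and Murthy 2023; Pieraccini and Vanzan 2025; Lam and Meesena 2026). Faster convergence in $n$ has been pursued separately, at fixed $\beta$. For the CVaR of a single loss, He and Wang (2017) obtain mean squared error $O(n^{-1-1/(2d-1)+\eta})$ by randomised quasi-Monte Carlo under regularity conditions. Melnikov and Milz (2024) prove that such methods are consistent in optimisation.

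In this paper one design delivers both gains. For regular problems with losses convex in $x$, Theorem 1 gives

$$\limsup_{n\to\infty}\ n^{1+3/d}\,E(\hat c-c_\beta)^2\big/\sigma_c^2(\beta)=o(\beta^{1-\eta}),\tag{4}$$

as a consequence of a finite-sample bound. Without convexity in $x$, a variant still has limiting variance zero on the $\sqrt n$ scale (Proposition 2). For log-concave laws, Theorem 2 replaces the factor $\beta^{-\eta}$ by its exact order and proves that no design does better.

Several ingredients are borrowed. Discarding the region that cannot contribute to the tail is the idea of Fairbrother, Turner and Wallace (2015). Our thinning step is balanced sampling (Deville and Tillé 2004), a randomised form of recombination (Litterer and Lyons 2012). The exponent $\frac12+\frac3{2d}$ is familiar from the approximation of zonoids, which concerns absolute errors for the integrands $|\theta\cdot x|$ on a sphere (Bourgain and Lindenstrauss 1988; Bourgain, Lindenstrauss and Milman 1989; Siegel 2023). Randomised quadrature of convex functions on a cube was studied by Katscher, Novak and Petras (1996). Our contribution is error control relative to the rare tail, its transfer to the optimal value with no logarithmic loss in $n$ or $\beta$, and the matching lower bound for each log-concave law.

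**Notation:** Put $\gamma=d/(d+3)$ and $\kappa=(p+2)\log(p+2)$. We write $\mu g=\int g\,d\mu$, and $|B|$ for the volume of a set $B$. Positive constants $C,c$, and those implicit in $\asymp$, may change from line to line. They depend only on $d$ and on the overlap defined below, which in both of our constructions is bounded in terms of $d$. Constants $A,A_\eta$ may also depend on $f$ and the cells, but never on the loss, the tail level or the sample size.

## 2 VARIANCE REDUCTION WITH BALANCED IMPORTANCE SAMPLES

Let $\Omega$ be an open set with $P(\Omega)=1$. A *cell system* is a countable cover of $\Omega$ by cells $B_j=x_j+R_j$, where each $R_j$ is an invertible linear image of $[-1,1]^d$. The enlarged cells $B_j^+=x_j+4R_j$ must lie in $\Omega$ and have bounded *overlap*, meaning that each point belongs to a bounded number of them. We require

$$a_j=|B_j|\inf_{B_j^+}f>0,\qquad b_j=|B_j|\sup_{B_j}f<\infty,\qquad\text{and put}\quad m_j=b_j^2/a_j .$$

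*Cell coordinates* are the affine coordinates in which $B_j=[-1,1]^d$.

A cell is *active* if $a_j\le2\beta$, and *inner* otherwise. Since $\sum_j a_j\le\sum_jP(B_j)\le C$, there are finitely many inner cells. Their union $\mathcal C$ is the *core*, and we take $\beta$ small enough that it is nonempty. For an active cell, let $B_j'$ be the part of $B_j$ not covered by active cells of smaller index.

> **Algorithm 1.** *Input:* $\beta$ and $M\ge1/\beta$, the SAA sample size whose accuracy is to be matched.
>
> **1. Sample.** Select each active cell independently with probability $\pi_j=\min(1,Mm_j)$. Split a selected cell into $k_j^d$ equal subcubes, where $k_j=\lceil(Mm_j)^{1/(d+3)}\rceil$. Draw $k_j^3$ independent uniform points in each subcube. Give each point $Z$ the weight $f(Z)|B_j|\mathbf 1(Z\in B_j')/(\pi_jk_j^{d+3})$.
>
> **2. Thin.** Independently in each subcube, repeat the following while more than $d+1$ weights are positive. Find $\delta\neq0$, supported on the positive weights, with $\sum_i\delta_i=0$ and $\sum_i\delta_iZ_i=0$. Move the weight vector $w$ to one of the two endpoints of the segment $\{w+t\delta: w+t\delta\ge0\}$, with probabilities that preserve its mean.
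>
> **3. Guard.** Add each extreme point of $\operatorname{conv}\mathcal C$ with weight $\beta$, and solve (2).

Each move in Step 2 removes a point. It preserves the total weight and the first moment of the subcube exactly, and each individual weight in expectation. Hence

$$n\le C\sum_{j\text{ active}}\min\{Mm_j,(Mm_j)^\gamma\}+\#\{\text{guard points}\}.\tag{5}$$

### 2.1 A Model for the Distribution and the Loss

**Assumption 1.** There is a cell system with $\sum_ja_j^\eta<\infty$ and $\sup_jm_j/a_j^{1-\eta}<\infty$ for every $\eta\in(0,1)$.

This requires no smoothness of $f$. It covers the tail model of DMS whenever the log-density is locally bounded.

**Lemma 1.** *Let $f=e^{-\psi}$ on $\mathbb R_+^d$, with $\psi$ bounded on bounded sets. Suppose, as in DMS, that $t^{-1}\psi(h(t)x_t)\to\psi^*(x)\in(0,\infty)$ whenever $x_t\to x\ne0$. Here the product is componentwise, and each $h_i$ is increasing and regularly varying with positive index. Then Assumption 1 holds. The cells are products of the intervals into which the points $(4/5)^i$ and $1+i/4$, $i\ge0$, divide $(0,\infty)$.*

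**Assumption 2.** The set $\Theta$ is bounded and convex. The loss $\ell:\mathbb R^d\times\Theta\to\mathbb R$ is convex in each argument separately, and $E\ell(X,\theta)^2<\infty$ for each $\theta$.

Convexity in $x$ takes the place of the asymptotic homogeneity assumed in DMS. It holds for linear portfolios, for convex functions of $\theta\cdot x$, and for finite-valued two-stage linear programs with random right-hand side.

### 2.2 Guarantees for the Objective and the Optimal Value

**Proposition 1.** *Take any cell system for which the right side of (5) is finite. Let $g\ge0$ be convex on $\mathbb R^d$, square integrable and zero on $\mathcal C$. Put $V=C\,Pg^2/M$. Then*

$$E\,\mu g=Pg,\qquad\operatorname{var}(\mu g)\le V,\qquad \Pr(\mu g\le Pg-t)\le e^{-t^2/(2V)}\quad(t>0).$$

The proposition applies to $g=(\ell(\cdot,\theta)-u)^+$ at every point of the convex set

$$Y=\{(u,\theta):\theta\in\Theta,\ u\ge\max_{x\in\mathcal C}\ell(x,\theta)\}.$$

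To state the error bound, we discount the second moment at each point by its optimality gap:

$$\sigma^2(u,\theta)=\beta^{-2}E\big[((\ell(X,\theta)-u)^+)^2\big],\qquad \sigma_\varepsilon^2=\sup_{(u,\theta)\in Y}\frac{\sigma^2(u,\theta)}{\big(1+(F(u,\theta)-c_\beta)/\varepsilon\big)^{3/2}} .$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 has the following properties for every $\eta>0$.*

*(a) Its cost satisfies $n\le A_\eta\beta^{-\eta}(M\beta)^{d/(d+3)}$.*

*(b) If $\varepsilon>0$ and $M\ge\kappa\sigma_\varepsilon^2/\varepsilon^2$, then $E(\hat c-c_\beta)^2\le C\varepsilon^2$.*

*(c) If the problem is regular, then*

$$\limsup_{M\to\infty}\ n^{1+3/d}E(\hat c-c_\beta)^2\le A_\eta\,\kappa\,\beta^{1-\eta}\sigma_c^2(\beta).$$

*Part (b) holds for every cell system as in Proposition 1.*

Part (c) is (4). To match SAA with $M=\beta^{-1}\delta^{-2}$ samples, (3) calls for $\beta^{-\eta}\delta^{-2}$ scenarios. Algorithm 1 uses on the order of $\beta^{-\eta}\delta^{-2d/(d+3)}$.

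**Remark 1.** The saving is in loss evaluations and in the size of program (2). Step 1 draws $O(\beta^{-\eta}M\beta)$ points on average, a count of the same form as for the DMS sampler, but it is done once and uses only $f$. Our constants grow quickly with $d$, and we claim no limit law on the faster scale.

The next result covers losses that are not convex in $x$. It is asymptotic at fixed $\beta$.

**Proposition 2.** *Suppose Assumption 1 holds, $E|X|^2<\infty$ and the problem is regular. Let $\Theta$ be convex, and let $\ell$ be convex in $\theta$ and merely measurable in $x$. Run Algorithm 1 with all cells active and no guard points. Then $\sqrt n(\hat c-c_\beta)\to0$ in probability as $M\to\infty$.*

## 3 THE BEST POSSIBLE VARIANCE REDUCTION FOR LOG-CONCAVE LAWS

Let $D(x)=\min\{P(H):H\text{ a closed half-space containing }x\}$ be Tukey's half-space depth. Define

$$\Phi(M,\beta)=M\,E\Big[(1+MD(X))^{-3/(d+3)};\ D(X)\le\beta\Big],\qquad \bar\sigma^2=\sup_{\theta\in\Theta}\sigma^2(v_\beta(\theta),\theta).$$

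Up to a factor between $1-\beta$ and $1$, $\bar\sigma^2$ is the largest per-sample variance of the SAA objective at the points $(v_\beta(\theta),\theta)$. The next theorem says that matching $M$ plain samples takes on the order of $\Phi(M,\beta)$ scenarios. It needs neither Assumption 1 nor a unique minimiser.

**Theorem 2.** *There are constants $\beta_0,C,c$, depending only on $d$, such that the following holds for every log-concave density $f$ and every $\beta\le\beta_0$.*

*(a) Let $M\ge\kappa/\beta$. With the cells of Lemma 3 below, Algorithm 1 has $n\le C\,\Phi(M,\beta)$, and $E(\hat c-c_\beta)^2\le C\kappa\bar\sigma^2/M$ for every loss satisfying Assumption 2.*

*(b) Let $M\ge C/\beta$. Suppose a design has $E(\hat c-c_\beta)^2\le\bar\sigma^2/M$ for all square-integrable convex losses that do not depend on $\theta$. Then $n\ge c\,\Phi(M,\beta)$.*

The two parts match for fixed $d$ and $p$, because $\Phi(KM,\beta)\le K\Phi(M,\beta)$ for $K\ge1$. The design in (b) may be biased, may have dependent scenarios, and may be tailored to $f$, $\beta$ and $M$. The bound therefore covers IS, stratification, quasi-Monte Carlo and their combinations. It does not cover methods that choose scenarios by inspecting the loss.

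## 4 EXAMPLES

Write $W(t)=P(D(X)\le t)$. Integration by parts gives

$$\Phi(M,\beta)=M(1+M\beta)^{\gamma-1}W(\beta)+(1-\gamma)M^2\int_0^\beta(1+Mt)^{\gamma-2}W(t)\,dt.\tag{6}$$

### 4.1 Gaussian Factors and Linear Portfolios

Depth is affine invariant, so let $X$ be standard normal. At large radius $r$ the depth is of order $e^{-r^2/2}/r$, while $P(|X|\ge r)\asymp r^{d-2}e^{-r^2/2}$. Thus $W(t)\asymp t\log^{(d-1)/2}(1/t)$, and (6) gives $\Phi\asymp\log^{(d-1)/2}(1/\beta)\,(M\beta)^\gamma$. For fixed $p$, in the range of Theorem 2, the optimal worst-case variance reduction factor is therefore of order

$$n/M\asymp\beta\,(\log1/\beta)^{(d-1)(d+3)/(2d)}\,n^{-3/d}.$$

The upper bound also applies to the long-only version of the portfolio experiment in DMS, which has Weibull marginals of shape $1/2$ and a Gaussian copula. Each asset loss there is the convex function $y\mapsto(\log\Pr(N(0,1)>y))^2$ of a Gaussian coordinate.

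### 4.2 Uniform Distribution on a Ball

At distance $h$ from the boundary of the unit ball, the depth is of order $h^{(d+1)/2}$. Hence $W(t)\asymp t^{2/(d+1)}$. For $d\ge4$, (6) gives $\Phi\asymp M^{(d-1)/(d+1)}$. Even at $M\asymp1/\beta$, every design needs polynomially many scenarios in $1/\beta$. So Theorem 1 cannot hold without some condition such as Assumption 1.

## 5 PROOFS

**Proof of Lemma 1:** The enlarged cells lie in $(0,\infty)^d$ and have bounded overlap and bounded diameter. Let $t(x)$ be the least integer with $x\le h(t)$ componentwise. As $|x|\to\infty$, regular variation shows that $\|x/h(t(x))\|_\infty\to1$ and that $t(x)$ exceeds a fixed positive power of $|x|$.

Consider any sequence along which $x/h(t(x))\to\xi$. If $y\in\mathbb R^d_+$ and $|y-x|$ stays bounded, then $\psi(x)/t(x)$ and $\psi(y)/t(x)$ both tend to $\psi^*(\xi)>0$. By compactness, $\psi(y)/\psi(x)\to1$ uniformly over such pairs, and $\psi(x)\ge|x|^\delta$ for some $\delta>0$ and all large $|x|$. It follows that $\sum_ja_j^\eta\le A_\eta\sum_j|B_j|^\eta e^{-\eta|x_j|^\delta}<\infty$. It also follows that

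$$m_j/a_j^{1-\eta}=|B_j|^\eta\exp\Big((2-\eta)\sup_{B_j^+}\psi-2\inf_{B_j}\psi\Big)$$

is bounded in $j$. ∎

**Proof of Proposition 1:** A closed half-space $H$ containing a point $x\in x_j+3R_j$ contains at least half of $x+R_j\subset B_j^+$. Therefore

$$P(H\cap B_j^+)\ge a_j/2.\tag{7}$$

A convex function $g$ is at least $g(x)$ on some such half-space. So $G_j=\max_{x_j+3R_j}g$ satisfies

$$a_jG_j^2\le2E[g(X)^2;X\in B_j^+].\tag{8}$$

*Sampling error.* Let $\mu_1$ be the measure after Step 1. Then $\mu_1g$ is a sum of independent nonnegative terms $U_i$, since a cell with $\pi_j<1$ contributes only one term. Its mean is $Pg$, because $g$ vanishes on the part of $\Omega$ outside the sets $B_j'$.

Since $\pi_jk_j^{d+3}\ge Mm_j\ge Mb_j$, every weight is at most $1/M$. Hence $\sum_iEU_i^2\le Pg^2/M$, which bounds the variance. As in Maurer (2003), the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ then gives

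$$\log Ee^{-t(\mu_1g-Pg)}\le t^2Pg^2/(2M),\qquad t\ge0 .$$

*Thinning error.* Only cells with $k=k_j\ge2$ are thinned, and they have $\pi_j=1$. In cell coordinates, $0\le g\le G_j$ on $[-3,3]^d$. So $g$ is $G_j$-Lipschitz on $[-2,2]^d$ in the maximum norm.

For a subcube $Q$ with centre $z_Q$, let $\lambda_Q$ be a supporting affine function of $g$ at $z_Q$, and put $e_Q=\max_Q(g-\lambda_Q)$. The maximum is attained at a vertex $z_Q+y$ with $y\in\{\pm1/k\}^d$. Since $g-\lambda_Q$ is convex, nonnegative and zero at $z_Q$,

$$e_Q\le\tfrac12\max_y\Delta_y(z_Q),\qquad\Delta_y(z)=g(z+2y)+g(z-2y)-2g(z).$$

Each $\Delta_y(z_Q)$ lies in $[0,4G_j/k]$. For fixed $y$, the centres form at most $dk^{d-1}$ progressions with step $2y$. Along each of them, the sum of $\Delta_y$ telescopes to at most $4G_j/k$. Therefore

$$\sum_Qe_Q^2\le\max_Qe_Q\cdot\sum_Qe_Q\le CG_j^2k^{d-3}.$$

The total weight in $Q$ is at most $b_jk^{-d}$, and thinning preserves the integral of $\lambda_Q$. Given Step 1, the changes in the integral of $g$ over the subcubes are thus independent, centred, and confined to intervals of length $b_jk^{-d}e_Q$. By (8), the squares of these lengths sum to at most

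$$C\sum_jb_j^2G_j^2k_j^{-d-3}\le\frac CM\sum_jE[g(X)^2;X\in B_j^+]\le\frac CMPg^2 .$$

This bounds the conditional variance. By Hoeffding's lemma, the conditional log moment generating function is at most $Ct^2Pg^2/M$. The guard points contribute nothing, since they lie in $\mathcal C$. Combining the two stages and applying Chernoff's bound completes the proof. ∎

The next lemma reduces the error in an optimal value to errors at finitely many points. Their number does not depend on the accuracy $\varepsilon$.

**Lemma 2.** *Let $F$ be real-valued and convex on a convex set $Y\subset\mathbb R^q$, with finite infimum $F_*$ and bounded sublevel sets $S_t=\{F\le F_*+t\}$. Fix $\varepsilon>0$. There are sets $T\subset S_\varepsilon$ and, for each $r\ge1$, $T_r'\subset S_{4r\varepsilon}$ with*

$$\#T\le q+1,\qquad \#T_r'\le2(129(q+1)r)^q,$$

*and with the following property. If $\hat F$ is convex on $Y$, $\hat F\le F+r\varepsilon$ on $T$, and $\hat F\ge F-r\varepsilon$ on $T_r'$, then $|\inf_Y\hat F-F_*|\le4r\varepsilon$.*

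*Proof.* The case of a single point is trivial. Otherwise pass to the affine hull of $Y$, so that $S_\varepsilon$ has nonempty interior. Choose a simplex $\Sigma\subset S_\varepsilon$ with at least half the supremal volume. Let $T$ be its vertex set and $o$ its centroid.

The barycentric coordinates of points of $S_\varepsilon$ lie in $[-2,2]$. Measure distance by the largest difference of barycentric coordinates. Then $S_\varepsilon$ has diameter at most $4$, and $\Sigma$ contains the ball of radius $2\rho=1/(q+1)$ about $o$.

Fix $y_0\in S_{\varepsilon/2}$. For $y\in S_{4r\varepsilon}$ we have $y_0+(y-y_0)/(8r)\in S_\varepsilon$, so $S_{4r\varepsilon}$ lies in a ball of radius $32r$. Let $T_r'$ be the union of maximal $\rho$-separated subsets of $S_{4r\varepsilon}$ and of $\{F=F_*+4r\varepsilon\}$. A volume comparison gives the stated size.

On $\Sigma$ we have $\hat F\le F_*+2r\varepsilon$, which proves the upper bound. Suppose that $\hat F(y)<F_*-4r\varepsilon$ for some $y$, and put $z_\lambda=\lambda y+(1-\lambda)o$ for $0\le\lambda\le1/2$. The $\rho$-ball about $z_\lambda$ lies in $\lambda y+(1-\lambda)\Sigma$. On this ball $\hat F\le F_*+2r\varepsilon$, and when $\lambda=1/2$ even $\hat F<F_*-r\varepsilon$.

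If $z_{1/2}\in S_{4r\varepsilon}$, its ball contains a point of $T_r'$, where $\hat F\ge F_*-r\varepsilon$. This is a contradiction. Otherwise $F(z_\lambda)=F_*+4r\varepsilon$ for some $\lambda$, because $\lambda\mapsto F(z_\lambda)$ is finite and convex, hence continuous, on a neighbourhood of $[0,1/2]$. That ball contains a point of $T_r'$ where $\hat F\ge F_*+3r\varepsilon$, again a contradiction. ∎

**Proof of Theorem 1:** (a) For small $\eta$, Assumption 1 gives

$$\sum_{a_j\le2\beta}(Mm_j)^\gamma\le A_\eta M^\gamma(2\beta)^{(1-\eta)\gamma-\eta}\sum_ja_j^\eta\le A_\eta\beta^{-2\eta}(M\beta)^\gamma .$$

There are at most $(2\beta)^{-\eta}\sum_ja_j^\eta$ inner cells, and each supplies at most $2^d$ guard points. Now use (5) and rename $\eta$.

(b) By (7), every $x\in\mathcal C$ has $P(\ell(X,\theta)\ge\ell(x,\theta))>\beta$. Hence $\ell(x,\theta)\le v_\beta(\theta)$, and so $c_\beta=\inf_YF$.

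The maximum of $\ell(\cdot,\theta)$ over $\mathcal C$ is attained at a guard point, whose weight is $\beta$. Below this maximum, $\hat F$ is therefore nonincreasing in $u$. So $\hat c=\inf_Y\hat F$ as well.

A finite convex function on the bounded convex set $\Theta$ is bounded below, so $u$ is bounded below on $Y$. Since $F\ge u$, the hypotheses of Lemma 2 hold with $q=p+1$.

At any point of $S_{4r\varepsilon}$, Proposition 1 applies to $\hat F-F$ with variance parameter

$$C\sigma^2(u,\theta)/M\le C\varepsilon^2r^{3/2}/\kappa.$$

In particular, $\xi=\max_T|\hat F-F|$ has $E\xi^2\le C(p+2)\varepsilon^2/\kappa\le C\varepsilon^2$. A union bound over $T_r'$ gives

$$\Pr(|\hat c-c_\beta|>4r\varepsilon)\le\Pr(\xi>r\varepsilon)+\exp\big(C\kappa(1+\log r)-c\kappa\sqrt r\big).$$

For $r\ge C$ the last term is at most $e^{-c\sqrt r}$. Multiplying by $r$ and integrating proves (b).

(c) Under regularity, $\sigma$ is continuous and bounded on $Y$. Also, $F-c_\beta$ is bounded away from zero outside each neighbourhood of $(u^*,\theta^*)$. Hence $\limsup_{\varepsilon\to0}\sigma_\varepsilon\le\sigma(u^*,\theta^*)$.

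For any $s>\sigma(u^*,\theta^*)$, part (b) thus applies with $\varepsilon=s\sqrt{\kappa/M}$ once $M$ is large. We have $u^*=v_\beta(\theta^*)$, and $\beta<1/2$ because the core is nonempty. So Cauchy–Schwarz gives $\sigma^2(u^*,\theta^*)\le2\sigma_c^2(\beta)$. Therefore $\limsup M\,E(\hat c-c_\beta)^2\le C\kappa\sigma_c^2(\beta)$. Finally, (a) gives $n^{1+3/d}\le A_\eta\beta^{1-\eta}M$. ∎

**Proof of Proposition 2:** Assumption 1 gives $n\le AM^\gamma$. It also shows that each thinned subcube has total weight at most $m_j^{1-\gamma}M^{-\gamma}\le AM^{-\gamma}$.

For any $g\in L^2(P)$, the estimate $\mu g$ is unbiased. By Cauchy–Schwarz, thinning a subcube adds conditional variance at most $AM^{-\gamma}\sum_i w_ig(Z_i)^2$, where the sum is over its points from Step 1. Hence $M^\gamma\operatorname{var}(\mu g)\le A\,Pg^2$.

A smooth compactly supported $g$ is the difference of $g+K\sqrt{1+|x|^2}$ and $K\sqrt{1+|x|^2}$, both nonnegative and convex for large $K$. The proof of Proposition 1 is unchanged when all cells are active, so $\operatorname{var}(\mu g)=O(1/M)$ for such $g$.

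By density, $M^\gamma\operatorname{var}(\mu g)\to0$ uniformly on compact subsets of $L^2(P)$. One such subset is $\{(\ell(\cdot,\theta)-u)^+:F(u,\theta)\le c_\beta+1\}$. Apply Lemma 2 on $\mathbb R\times\Theta$ with $r=1$ and $\varepsilon=\delta M^{-\gamma/2}$, and use Chebyshev's inequality at its boundedly many points. This gives $\Pr(|\hat c-c_\beta|>4\delta M^{-\gamma/2})\to0$ for every $\delta>0$. ∎

From now on $f=e^{-\psi}$ with $\psi$ convex and lower semicontinuous, and $\Omega$ is the interior of $\{\psi<\infty\}$. For $x\in\Omega$, let $\|\cdot\|_x$ be the norm with unit ball

$$K(x)=\{y:\max(\psi(x+y),\psi(x-y))\le\psi(x)+1\}.$$

Convexity gives

$$\psi(x+y)\ge\psi(x)-\|y\|_x\ \text{ for all }y,\qquad\psi(x+y)\le\psi(x)+\|y\|_x\ \text{ for }y\in K(x).\tag{9}$$

The following facts are proved in the Appendix.

**Lemma 3.** *(i) There is a cell system with overlap at most $C$ and $R_j\subset K(x_j)$, such that $D(x)\asymp f(x)|B_j|\asymp a_j\asymp m_j\asymp P(B_j)$ for $x\in B_j^+$. Some cell has $a_j\ge c$.*

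*(ii) $W(2t)\le CW(t)$ for all $t>0$.*

*(iii) $W(t)\le C\,P(t/C\le D(X)\le Ct)$ for $0<t\le c$.*

By the definition of $\Phi$, we have $\Phi(M,2\beta)\le\Phi(M,\beta)+M(1+M\beta)^{\gamma-1}W(2\beta)$. Together with (ii) and (6), this gives, for $M\beta\ge1$,

$$\Phi(M,2\beta)\le C\Phi(M,\beta),\qquad W(\beta)/\beta\le C\Phi(M,\beta).\tag{10}$$

**Proof of Theorem 2(a):** *Cost.* By Lemma 3(i), the sum in (5) is at most

$$CM\sum_{a_j\le2\beta}P(B_j)(1+Ma_j)^{\gamma-1}\le C\Phi(M,C\beta).$$

A guard point is a limit of points of active cells. Since $D$ is continuous, its depth is at most $C\beta$. It is therefore a vertex of an inner cell contained in $\{D\le C\beta\}$. There are at most $CW(C\beta)/\beta$ such cells. Now (10) gives $n\le C\Phi(M,\beta)$.

*Error.* We may assume $0<\bar\sigma<\infty$, since the argument works with any positive upper bound for $\bar\sigma$. Put $s=\bar\sigma\sqrt\beta$. Fix $(u,\theta)\in Y$, and write $L=\ell(X,\theta)$, $v=v_\beta(\theta)$ and $\tau=F(u,\theta)-c_\beta$. We claim that

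$$\sigma^2(u,\theta)\le C\bar\sigma^2(1+\tau/s)^{3/2}.\tag{11}$$

This is clear if $u\ge v$, so let $t=v-u>0$. From $E((L-v)^+)^2\le\beta s^2$ we get $E(L-v)^+\le\beta s$ and $P(L>v+2s)\le\beta/4$.

Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\Gamma(a)=-\log P(L\le a)$ is convex. For small $\beta_0$, Lemma 3(i) gives $P(L\le u)\ge P(\mathcal C)\ge c$. Hence $\Gamma(a)\asymp P(L>a)$ for $a\ge u$.

Now $\Gamma$ is continuous at $v$ and exceeds $\beta$ to its left, so $\Gamma(v)\ge\beta$. Also $\Gamma(v+2s)\le\beta/2$. By convexity, $\Gamma(v-r)\ge\beta r/(4s)$ for $0\le r\le t$. Integrating over $r$,

$$ct^2/s\le\beta^{-1}E(L-u)^+=c_\beta+\tau-u\le t+s+\tau .$$

Thus $t\le C\sqrt{s(s+\tau)}$. The pointwise inequality $((L-u)^+)^2\le((L-v)^+)^2+2t(L-u)^+$ gives $\beta\sigma^2(u,\theta)\le s^2+2t(t+s+\tau)$, and (11) follows.

Take $\varepsilon=K\bar\sigma\sqrt{\kappa/M}\le Ks$ with $K\ge1$. For a large constant $K$, (11) gives

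$$\sigma_\varepsilon^2\le CK^{3/2}\bar\sigma^2\le K^2\bar\sigma^2=M\varepsilon^2/\kappa .$$

Theorem 1(b) completes the proof. ∎

The lower bound rests on a local version of the harmonic analysis argument of Bourgain, Lindenstrauss and Milman (1989), combined with the bump functions of Bakhvalov (1959).

**Lemma 4.** *Let $\nu=\nu_1-\nu_2$, where $\nu_1,\nu_2$ are finite measures on the unit ball. Suppose that $\nu_1$ is supported on at most $N$ points and that $\nu_2$ has a density that is at least $a$ on $\{|z|\le1/2\}$. Put $\Psi_\omega(t)=\int|\omega\cdot z-t|\,\nu(dz)$. Then*

$$I:=\int_{S^{d-1}}\int_{-2}^2\Psi_\omega(t)^2\,dt\,d\omega\ge ca^2(N+1)^{-1-3/d}.$$

*Proof.* Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. For smooth compactly supported $h$ we have $\int|y-t|h''(t)\,dt=2h(y)$. Taking $h(t)=\chi(t)e^{-irt}$ shows that the Fourier transform of $\nu$ satisfies

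$$2\hat\nu(r\omega)=\int\Psi_\omega(t)\,(\chi''-2ir\chi'-r^2\chi)(t)\,e^{-irt}\,dt .$$

Plancherel's theorem gives $\int|\hat\nu(r\omega)|^2(1+r^2)^{-2}dr\le C\int_{-2}^2\Psi_\omega^2$. In polar coordinates, this yields

$$\int_{\mathbb R^d}|\hat\nu(\xi)|^2(1+|\xi|^2)^{-(d+3)/2}d\xi\le CI.$$

Split a cube inscribed in $\{|z|\le1/2\}$ into $k^d$ equal subcubes, with $k=\lceil(2N+2)^{1/d}\rceil$. At least half of them have no atom in their interior. Let $\varphi$ be the sum of rescaled copies of a fixed nonnegative smooth bump of height one, one inside each of these subcubes. Then $|\nu\varphi|\ge ca$. By Cauchy–Schwarz,

$$\int|\hat\varphi|^2(1+|\xi|^2)^{(d+3)/2}d\xi\le C\|\varphi\|_{L^2}\|\varphi\|_{H^{d+3}}\le Ck^{d+3}.$$

Parseval's identity and Cauchy–Schwarz now give $ca^2\le|\nu\varphi|^2\le CIk^{d+3}$. ∎

**Proof of Theorem 2(b):** Take the cells of Lemma 3. Fix a cell with $K_0/M\le a_j\le c_0\beta$, where $K_0$ is a large constant and $c_0$ a small one. Let $N_j$ be the number of scenarios in $B_j$. We first show that

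$$EN_j\ge c(Ma_j)^\gamma.\tag{12}$$

Work in cell coordinates $z$. By (9), $|\psi(z)-\psi(0)|\le1$ on the unit ball, and $\psi(z)\ge\psi(0)-|z|$ everywhere. The density at $0$ is $\asymp a_j$ in these coordinates. Choose a unit vector $\xi$ such that $H=\{\xi\cdot z\ge0\}$ has $P(H)=D(x_j)\le Ca_j$.

*Step 1: the density decays on a cone wider than $H$.* Suppose $|z'|=\Lambda$, $\xi\cdot z'\ge-1/2$ and $\psi(z')\le\psi(0)+1$. For $0\le\lambda\le1/2$, the ball of radius $1/8$ about $\lambda z'+3\xi/8$ lies in $H$. It also lies in the convex hull of $z'$ and the unit ball, where $\psi\le\psi(0)+1$. Hence $P(H)\ge c\Lambda a_j$.

Fix a constant $\Lambda\ge1$ so large that this is impossible. Convexity along rays then gives

$$\psi(z)\ge\psi(0)+|z|/\Lambda\quad\text{if }|z|\ge\Lambda\text{ and }\xi\cdot z\ge-|z|/(2\Lambda).\tag{13}$$

*Step 2: test losses.* Put

$$J(z)=2+\xi\cdot z+\frac{\sqrt{1+|z|^2}}{4\Lambda},\qquad g_0=J^+,\qquad g_1=(J+1)^+ .$$

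If $g_1(z)>0$ and $|z|\ge16\Lambda$, then (13) applies. So the density is at most $Ca_je^{-|z|/\Lambda}$ on $\{g_1>0\}$, and

$$P(g_1>0)+Pg_1+Pg_1^2\le Ca_j.$$

Let $\zeta:\mathbb R^d\to[0,1]$ be smooth, supported in the unit ball, and equal to $1$ on $\{|z|\le1/2\}$. On the unit ball, $J\ge1$ and the Hessian of $J$ is at least $c$ times the identity. For a small constant $\delta\le1/3$, both functions $J\pm\delta\zeta(z)(\omega\cdot z-t)$ are therefore convex whenever $|\omega|=1$ and $|t|\le2$. The maximum of these two functions and zero is the convex function

$$g_{\omega,t}(z)=g_0(z)+\delta\zeta(z)|\omega\cdot z-t|\le g_1(z).$$

It is positive exactly where $g_0$ is. If $c_0$ is small, each loss $g\in\{g_0,g_1,g_{\omega,t}\}$ has

$$v_\beta=0,\qquad c_\beta=Pg/\beta\le1/2,\qquad\bar\sigma^2\le Ca_j/\beta^2.$$

*Step 3: reduction to integration.* Almost surely $\mu(\mathbb R^d)\ge\beta$, since otherwise $\hat c=-\infty$. Let $\mathcal G=\{\mu(g_0>0)\le\beta\}$. Off $\mathcal G$, the loss $g_1$ has $\hat c\ge1$, because $g_1\ge1$ on $\{g_0>0\}$. The assumed error bound gives

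$$\Pr(\mathcal G^c)\le Ca_j/(M\beta^2)\le1/4.$$

On $\mathcal G$, the infimum in (2) for $g_0$ and for each $g_{\omega,t}$ is attained at $u=0$. So $\hat c-c_\beta=(\mu-P)g/\beta$ for these losses. Subtract the errors for $g_{\omega,t}$ and $g_0$, and put $\nu=\zeta\cdot(\mu-P)$. We obtain

$$E[\Psi_\omega(t)^2;\mathcal G]\le Ca_j/M.$$

Integrating over $(\omega,t)$ and applying Lemma 4 gives

$$E[(N_j+1)^{-1-3/d};\mathcal G]\le C/(Ma_j).$$

By Markov's inequality, $\mathcal G\cap\{N_j\le2EN_j\}$ has probability at least $1/4$. So $2EN_j+1\ge c(Ma_j)^\gamma$, which proves (12) when $K_0$ is large.

*Step 4: summation.* Sum (12) over the admissible cells. Lemma 3(i) gives constants $K_1,c_1$ such that

$$n\ge cM\,E\big[(1+MD(X))^{\gamma-1};\ K_1/M\le D(X)\le c_1\beta\big].\tag{14}$$

The region $\{D<K_1/M\}$ contributes at most $MW(K_1/M)$ to $\Phi(M,c_1\beta)$. By Lemma 3(iii) with $t=CK_1/M$, this is at most $CM\,P(K_1/M\le D(X)\le C^2K_1/M)$. Once $M\beta$ exceeds a large constant, that is at most a constant multiple of the right side of (14). Hence $n\ge c\Phi(M,c_1\beta)$, and (10) gives $n\ge c\Phi(M,\beta)$. ∎

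## A GEOMETRY OF LOG-CONCAVE LAWS

The sets $x+K(x)$ are Macbeath regions of sublevel sets of $\psi$, and the covering argument follows Bárány and Larman (1988). Cap coverings and doubling of $W$ for log-concave measures have recently been developed by Pafis (2026) and by Giannopoulos and Pafis (2026). We claim no priority for Lemma 3, and prove it in the form we need.

**Proof of Lemma 3:** If $\|x'-x\|_x\le1/4$, then (9) gives $K(x)/2\subset K(x')$. Applying this in both directions,

$$\|x'-x\|_x\le1/8\quad\Longrightarrow\quad f(x')\asymp f(x)\ \text{ and }\ K(x)/2\subset K(x')\subset2K(x).\tag{15}$$

Let $\phi$ be convex with minimum value $\phi_0$. For $t\ge1$, the set $\{\phi\le\phi_0+t\}$ lies in the $t$-fold dilate of $\{\phi\le\phi_0+1\}$ about a minimiser. Hence

$$\int e^{-\phi}\asymp e^{-\phi_0}|\{\phi\le\phi_0+1\}|.\tag{16}$$

Put $m(x)=\int\min(f(x+y),f(x-y))\,dy$. By (16), $m(x)\asymp f(x)|K(x)|$. By symmetry, $D(x)\ge m(x)/2$.

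For the reverse inequality, note that $m$ is log-concave by Prékopa's theorem. So $m\le m(x)$ on some closed half-space $H$ with $x$ on its boundary. By John's theorem, every convex body contains an ellipsoid with at least $d^{-d}$ of its volume. Together with (16), this gives an ellipsoid $o+\mathcal E\subset H\cap\{\psi\le\min_H\psi+1\}$, with centre $o$, such that

$$P(H)\le Ce^{-\min_H\psi}|\mathcal E|\le Cm(o)\le Cm(x).$$

Therefore

$$D(x)\asymp f(x)|K(x)|,\qquad x\in\Omega.\tag{17}$$

From here on, $o+\mathcal E$ denotes the ellipsoid obtained in the same way with $\mathbb R^d$ in place of $H$. It satisfies $e^{-\min\psi}|\mathcal E|\ge c$ and $D(o)\ge c$.

(i) Let $\delta=1/(32d)$. Choose a maximal family of points $x_j\in\Omega$ for which the sets $x_j+(\delta/5)K(x_j)$ are disjoint. John's theorem for symmetric bodies gives parallelepipeds $R_j$ with $\delta K(x_j)\subset R_j\subset K(x_j)/32$.

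For any $x\in\Omega$, the set $x+(\delta/5)K(x)$ meets one of the disjoint sets. Applying (15) at a common point gives $K(x)\subset4K(x_j)$. Thus $x\in x_j+\delta K(x_j)\subset B_j$, and the cells cover $\Omega$.

If $x\in B_j^+$, then (15) shows that $x_j+(\delta/10)K(x)$ lies both in $x+K(x)$ and in the $j$th disjoint set. So the overlap is at most $(10/\delta)^d$. The comparisons in (i) follow from (15) and (17). A cell containing $o$ has $a_j\ge c$.

(ii) Suppose $B_j$ contains a point $x$ with $D(x)\le t$. Let $H=\{y:\xi\cdot(y-x)\ge0\}$ have mass $D(x)$. Scale $\xi$ so that its maximum over $R_j$ is $1$, attained at $y_0$, and put $H'=\{y:\xi\cdot(y-x)\ge1\}$.

The slab $H\setminus H'$ contains half of $x+R_j$, up to a null set. Its mass is thus at least $a_j/2\ge cP(H)$. So $D\le P(H')\le(1-c)t$ on $H'$. Also, $H'\cap B_j^+$ contains $x+2y_0+R_j$, which has mass at least $cP(B_j)$. Summing over these cells gives $W(t)\le CW((1-c)t)$. Iterating proves (ii).

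(iii) Translate so that $o=0$, and let $t<D(0)$. On the ray in a unit direction $\omega$, let $x=\rho\omega$ be the first point of depth $t$. It lies in $\Omega$. Let $h=\max\{r:\psi(x+r\omega)\le\psi(x)+1\}$.

Suppose $h\ge\rho$. Then both $2x$ and $\mathcal E$ lie in $\{\psi\le\psi(x)+1\}$, so $K(x)\supset\mathcal E/2$. Also, $2\psi(x)\le\psi(0)+\psi(2x)$ gives $\psi(x)\le\min\psi+2$. By (17), $t=D(x)\ge c$.

So for small $t$ we have $h<\rho$. Then $x-h\omega$ lies between $0$ and $x$, and consequently $h\omega\in K(x)$. By (9) and convexity, $f(x+r\omega)\le f(x)e^{2-r/h}$ for all $r\ge0$. Therefore

$$\int_0^\infty(\rho+r)^{d-1}f(x+r\omega)\,dr\le C\rho^{d-1}hf(x)\le C\int_0^{h/8}(\rho+r)^{d-1}f(x+r\omega)\,dr .$$

The first integral covers every point of the ray with depth at most $t$. On the range of the last, $D\asymp t$ by (15) and (17). Integrating over $\omega$ proves (iii). ∎
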